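# A Corner of the Data Makes Sparse Domain Transfer Identifiable and Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain transfer (DT) seeks a map given only the distributions of its input and output. Shrestha et al. (2026) showed that Jacobian sparsity and one aligned pair can identify this map, but their theorem assumes a compatibility condition on the learned solution itself. We ask which properties of the ground truth alone give the conclusion.

For zero-inflated sources and analytic maps whose dependencies are visible at the zero input, we find the necessary and sufficient condition on the Jacobian at that input. For generic entries it is a count: every set of $t$ inputs must be seen in part, but not in full, by at least $t-1$ outputs. When the condition fails, there are instances that no finite number of pairs identifies, even under structural sparsity. A slightly stronger condition, met by triangular and convolutional patterns, makes one pair sufficient for every density whose support is a box.

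For known local patterns, we also give an efficient estimator that turns unpaired samples into paired ones. On zero-inflated sources it attains the minimax rate of fully paired regression, depends logarithmically on the dimension, and tolerates noise and approximate sparsity.

## 1. Introduction

In DT, a learner sees samples of $x$ and unrelated samples of $y=g^\star(x)$, and must recover $g^\star$. The usual approach is to fit a map that carries the first distribution to the second (Zhu et al., 2017).

### 1.1 Sparsity and Non-Identifiability

Distribution matching cannot separate $g^\star$ from $g^\star\circ m$ when $m$ is a measure-preserving automorphism (MPA) of the source (Moriakov et al., 2020). Labels on all samples can remove this ambiguity (Shrestha & Fu, 2024). Shrestha et al. (2026) proposed a much cheaper remedy: minimize the number of nonzero Jacobian entries and fit one aligned pair, called an anchor.

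Their work leaves two basic questions. First, for which maps does the remedy work? One of their hypotheses concerns the optimizer's output, so it cannot be checked from the data model. Second, can the map be learned from a realistic number of noisy samples in high dimension? They list noise and finite samples as open problems.

### 1.2 Contributions

We study both questions for data that have a *corner*. Pixel intensities lie in a box, and edge maps and expression levels are nonnegative and often exactly zero.

*(i) An Exact Condition for Identifiability.* For zero-inflated sources, Theorem 3.4 characterizes the matrices $J_{g^\star}(0)$ that guarantee identifiability. Theorem 3.5 treats all densities on a box. The pattern is unknown to the learner, the source coordinates may be dependent, and the source need not be generic. The structural sparsity condition of earlier work turns out to be neither necessary nor sufficient.

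*(ii) Learning at the Paired Rate.* Suppose each of $M$ outputs is a Lipschitz function of at most $s$ known inputs. Under quantitative conditions on the map and a zero-inflated source, Theorem 4.2 recovers the map from $n$ unpaired samples and one noisy anchor, with uniform error
$$O\big((\sigma+\log(nM)/n)^{1/s}\big),$$
where $\sigma$ measures noise and misspecification. Theorem 4.3 shows that pairing every sample would not improve this rate.

**Notation.** Let $Q=[0,1]^D$. For $T\subseteq[D]$, let $\mathbb R^T$ be the vectors supported in $T$, and let $P_T$ be the coordinate projection onto $\mathbb R^T$. The face $Q_T=Q\cap\mathbb R^T$ has relative interior $Q_T^\circ$. A symmetry of $Q$ is a composition of coordinate permutations and reflections $x_j\mapsto1-x_j$. We write $g_\#\mu$ for a push-forward, $\|\cdot\|$ for the maximum norm, and $\|J\|_0$ for the number of nonzero entries of $J$.

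## 2. Background

### 2.1 Domain Transfer and Identifiability

An *embedding* is an injective map $g:Q\to\mathbb R^M$ that is $C^1$ on a neighborhood of $Q$ and whose Jacobian $J_g$ has rank $D$ on $Q$. It is *analytic* if it is real-analytic on such a neighborhood. Networks with tanh, softplus or GELU activations are real-analytic. The *pattern* of $g$ is
$$F(g)=\{(i,j):\partial_jg_i\not\equiv0\text{ on }Q\}.$$

The data model is $x\sim\mu$ and $y=g^\star(x)$. Put $F=F(g^\star)$ and $F_i=\{j:(i,j)\in F\}$. Then
$$g^\star_i(x)=g^\star_i(P_{F_i}x).\tag{1}$$
We analyze the criterion of Shrestha et al. (2026), taken over analytic embeddings:
$$\min_g\ \mathbb E_\mu\|J_g(x)\|_0\quad\text{s.t.}\quad g_\#\mu=g^\star_\#\mu,\qquad g(x^{(\ell)})=g^\star(x^{(\ell)}),\ \ \ell\in\mathcal E.\tag{2}$$

**Definition 2.1.** The anchors $\{x^{(\ell)}\}_{\ell\in\mathcal E}$ *identify* $g^\star$ if $g^\star$ is the only solution of (2).

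### 2.2 Prior Art: Anchored Nonlinear Unmixing

Theorem 3.4 of Shrestha et al. (2026) builds on the unmixing theorem of Zheng et al. (2022). Both use three hypotheses:

1. *Structural sparsity:* each singleton $\{j\}$ is an intersection of sets $F_i$.
2. *Spanning:* the gradients of $g_i^\star$ span $\mathbb R^{F_i}$.
3. *Compatibility:* a constant matrix, having the Jacobian support of the transition between $g^\star$ and the learned map $\widehat g$, sends those gradients into the row supports of $\widehat g$.

The third hypothesis restricts the very solutions that one wants to exclude. Proposition 5.2 shows that it cannot simply be dropped.

Other routes restrict the map more strongly. Monotone triangular maps and gradients of convex functions are determined by their input and output distributions (Rosenblatt, 1952; Xi & Bloem-Reddy, 2023). Finite-sample results for unpaired regression accordingly assume monotonicity or cyclical monotonicity (Carpentier & Schlüter, 2016; Slawski & Sen, 2022). Moran et al. (2022) require two outputs devoted to each input. A general convolutional map has none of these properties.

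### 2.3 Support Geometry and DT

The boundary of the support has been used to unmix post-nonlinear mixtures (Babaie-Zadeh et al., 2002), polynomial decoders (Ahuja et al., 2023) and maps with orthogonal Jacobians (Simon et al., 2026). Xu et al. (2024) use exact zeros under piecewise linear mixing. Barin-Pacela et al. (2024) recover quantized factors from axis-aligned density jumps. Manring & Huang (2026) use kinks of i.i.d. sources under analytic mixing.

We start from a standard fact of the same kind: a diffeomorphism of a box permutes its faces. By itself, this says nothing about the interior of a face. Sparsity supplies the missing information. By (1), an output that sees only part of $T$ is determined on all of $Q_T$ by its values on a smaller face. Such outputs serve as known coordinates on $Q_T$, so the map can be recovered one face at a time.

## 3. Identifiability from a Corner

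### 3.1 Assumptions

**Assumption 3.1 (Visible pattern).** The matrix $A=J_{g^\star}(0)$ has support $F$.

An analytic embedding that satisfies this assumption is said to be *of type $A$*. Its higher derivatives are restricted only by the pattern and by invertibility.

**Definition 3.2 (Sources).** A *box density* is an absolutely continuous distribution with support $Q$.

A distribution is *zero-inflated* if $\mu=\sum_{T\subseteq[D]}\mu_T$, where $\mu_T$ has a $|T|$-dimensional density on $Q_T$ and its support contains $Q_T\cap[0,\delta]^D$ for some $\delta>0$. In particular, $\mu_\emptyset$ is an atom at $0$. Away from the corner, the support is unrestricted.

**Definition 3.3 (Splitting).** Row $i$ *splits* $T$ if $F_i$ meets $T$ but does not contain it. Let $S_T$ be the set of such rows, and put
$$K_T(A)=\{c\in\mathbb R^T:(Ac)_i=0\text{ for all }i\in S_T\}.$$

These are the directions in the face $Q_T$ that the splitting rows cannot see. If no row contains $T$, then $K_T(A)=0$, because $A$ has rank $D$. So when rows have at most $s$ entries, at most $2^sM$ sets need checking.

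### 3.2 Main Results

**Theorem 3.4 (Exact condition for zero-inflated sources).** Let $A\in\mathbb R^{M\times D}$ have rank $D$. The following are equivalent.

1. $\dim K_T(A)\le1$ for every $T$.
2. For every $g^\star$ of type $A$ and every zero-inflated $\mu$, almost surely, anchors drawn from $\mu$ identify $g^\star$ whenever each coordinate is nonzero in at least one of them. In particular, one anchor with no zero coordinate suffices.
3. For every such $g^\star$ and $\mu$, some finite set of anchors identifies $g^\star$.

Under condition 1, no anchor is needed if the constraint $F(g)\subseteq F$ is imposed.

**Theorem 3.5 (Every density on a box).** Let $g^\star$ be of type $A$.

(a) If each $K_T(A)$ is contained in a coordinate axis, then for every box density $\mu$, one anchor drawn from $\mu$ identifies $g^\star$ almost surely.

(b) Suppose $K_T(A)=0$ whenever $|T|\ge2$. Then every analytic embedding $g$ with $g(Q)=g^\star(Q)$ and $|F(g)|\le|F|$ equals $g^\star$ up to a permutation and a component-wise transformation of the inputs. For $g^\star(x)=Ax$, this condition is also necessary.

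(c) If some $K_T(A)$ has dimension at least two, then no finite set of anchors identifies $x\mapsto Ax$ under the uniform density.

Parts (a) and (b) also hold in the class of all $C^1$ embeddings, with objective $|F(g)|$, if Assumption 3.1 holds and $K_T(J_{g^\star}(x))=K_T(A)$ for all $T$ and $x\in Q_T$.

Part (b) is a nonlinear unmixing theorem that uses only the support of the observations. It requires neither independence nor knowledge of the source density.

**Corollary 3.6 (The counting rule).** Let $F$ be the support of some matrix of rank $D$. If
$$|S_T|\ge|T|-1\quad\text{for every }T,\tag{3}$$
then the statements of Theorem 3.4 hold for almost every $A$ with support $F$. Otherwise they fail for every such $A$ of rank $D$.

*Proof.* We have $\dim K_T(A)\ge|T|-|S_T|$, which gives the second claim.

Assume (3). A row that splits $T'\subseteq T$ meets $T'$ and splits $T$. So each $T'\subseteq T$ has at least $|T'|-1$ neighbors in $S_T$. Add one row adjacent to all of $T$ and apply Hall's marriage theorem. This gives a matching of size $|T|-1$ between $T$ and $S_T$. The corresponding minor is a nonzero polynomial in the entries of $A$, so it vanishes only on a null set. ∎

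Appendix A proves the two theorems. The argument has three steps.

*Step 1: The corner reveals the pattern.* Any feasible map sends a corner of the source to $g^\star(0)$. Its Jacobian there is $A$, up to permuting and scaling columns. So the sparsest feasible maps have pattern $F$, up to a symmetry.

*Step 2: Faces are recovered in order of dimension.* On $Q_T$, the splitting rows are already known. They locate a point up to at most one direction. Distribution matching prevents movement in that direction, whereas two free directions would allow a measure-preserving twist.

*Step 3: The anchor selects the symmetry.* Only finitely many candidates remain. As in Shrestha et al. (2026), a random anchor separates them.

## 4. Scalable Learning from Finite Samples

This section assumes that the pattern is known. It requires only Lipschitz maps, so ReLU networks are allowed. The estimator uses samples that are blank *around a small patch*, which occur with probability independent of $D$.

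### 4.1 Setting

Suppose every row and column of $F$ has between $1$ and $s$ entries, where $s\ge2$. Suppose also that rows can be *isolated*: for every $i$ and $k\notin F_i$, some row contains $k$ and is disjoint from $F_i$.

Let $\mathcal T$ be the family of nonempty intersections of one or more sets $F_i$. For $T\in\mathcal T$, define the following.

- $O_T$ is the set of rows that meet $T$.
- For each $k\notin T$ that occurs in a row of $O_T$, choose a *guard* row that contains $k$ and is disjoint from $T$. Isolation provides one. Let $\Gamma_T$ be the set of guards and $Z_T$ the union of their supports. Then $|Z_T|\le s^4$.
- The *reading rows* are $R_T=S_T$ if $|T|\ge2$. For $T=\{j\}$, the set $R_T$ consists of one designated row that contains $j$.

If $x_{Z_T}=0$, then $g_i^\star(x)=g_i^\star(P_Tx)$ for all $i\in O_T$.

**Assumption 4.1.** There is $L\ge1$ such that the following hold for all rows $i$ and all $T\in\mathcal T$.

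(A1) The function $g_i^\star$ is $L$-Lipschitz, and $\|g^\star_{R_T}(x)-g^\star_{R_T}(x')\|\ge\|x-x'\|/L$ on $Q_T$.

(A2) $\Pr(x_{F_i}\ne0,\ g_i^\star(x)\in I)\le L|I|$ for every interval $I$.

(A3) One of two cases holds, the same for all $i$ and $T$.

- *Zero-inflated case:* $\Pr(x_{Z_T}=0,\ x_T\in B)\ge\mathrm{vol}(B)/L$ for Borel $B\subseteq[0,1]^T$. Put $\gamma=s$.
- *Density case:* $(x_T,x_{Z_T})$ has an $L$-Lipschitz density that is at least $1/L$ on its unit cube, and $|g_i^\star(x)-g_i^\star(0)|\ge\|x_{F_i}\|/L$. Put $\gamma=s+\max_T|Z_T|$.

The condition on $g^\star$ in the density case holds, for example, for blurs with positive weights.

The learner observes $n\ge2$ i.i.d. source samples and, separately, $n$ i.i.d. target samples $\widetilde y=g^\star(x)+e$. The error $e$ may depend on $x$. We require only that, for some $\sigma\in[0,1]$,
$$\Pr(|e_i|>\sigma)\le\sigma\quad\text{for each }i.\tag{4}$$
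This covers bounded noise, outliers, and true maps that are only within $\sigma$ of a sparse map. The single anchor is the blank input: we are given $y^0$ with $\|y^0-g^\star(0)\|\le\sigma$.

### 4.2 Estimation by Successive Pairing

Divide each $Q_T$ into cubic cells of side $r$, and process $\mathcal T$ in order of increasing size.

1. **Select** the target samples whose guard outputs are close to those of $y^0$.
2. **Estimate the reading rows on $Q_T$.** For $|T|=1$, use quantile matching. For $|T|\ge2$, reuse the estimates from the smaller faces $Q_{T\cap F_i}$.
3. **Pair** each selected sample with the cell center that best explains its reading outputs.
4. **Regress** the outputs with $F_i\supseteq T$ on these centers, using local medians.

Appendix B gives the thresholds and proves the following bound.

**Theorem 4.2 (Upper bound).** Under Assumption 4.1, given $s$, $L$, $\sigma$ and the case in (A3), the estimator uses $O(Mn^2)$ arithmetic operations and satisfies
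$$\mathbb E\sup_{x\in Q}\|\widehat g(x)-g^\star(x)\|\le C\Big(\sigma+\frac{\log(nM)}n\Big)^{1/\gamma}.$$
The constants depend only on $s$ and $L$.

**Theorem 4.3 (Pairs do not improve the rate).** Let $M=D\ge2s$ and $F_i=\{i,\dots,i+s-1\}$ modulo $D$. Let the source coordinates be i.i.d. with law $\frac12\delta_0+\frac12\mathrm{Unif}[0,1]$. There are constants $L$ and $c>0$, depending only on $s$, with the following property. For every estimator that sees $y^0$ and $n$ *paired* samples $(x,\widetilde y)$, some injective $g^\star$ satisfying Assumption 4.1 and some errors satisfying (4) give
$$\mathbb E\sup_{x\in Q}\|\widehat g(x)-g^\star(x)\|\ge c\min\Big\{1,\Big(\sigma+\frac{\log(nM)}n\Big)^{1/s}\Big\}.$$

The proof is in Appendix C. In the zero-inflated case, the two bounds match in $n$, $M$ and $\sigma$ simultaneously.

## 5. Examples

### 5.1 Triangular and Convolutional Maps

**Proposition 5.1.** Let $A$ be invertible. Each $K_T(A)$ lies in a coordinate axis if the support of $A$ is one of the following:

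(a) a lower triangular pattern;

(b) a periodic convolution, $F_i=i+W$ on $\mathbb Z_N^d$, with any stencil $W\subseteq\{0,\dots,w-1\}^d$ and $N\ge2w$;

(c) a zero-padded convolution, $F_i=\{j\in[N]^d:\|j-i\|\le w\}$, with $N\ge4w$.

In case (b), $K_T(A)=0$ whenever $|T|\ge2$.

*Proof.* We may assume that $|T|\ge2$ and that $T$ lies in a row. Let $c\in K_T(A)$.

(a) Let $l=\max T$. The rows indexed by $T\setminus\{l\}$ split $T$. In increasing order, they force $c_j=0$ for all $j\ne l$.

(b) Translate so that $T\subseteq W$. Order $\mathbb Z^d$ lexicographically and let $l=\max T$. Since $N\ge2w$, wrapping around creates no extra intersections. For $j\in T\setminus\{l\}$, the translate of $W$ whose last point is $j$ splits $T$ and meets it only in points at most $j$. These rows successively force $c_j=0$. The translate whose first point is $l$ meets $T$ only in $l$, so $c_l=0$.

(c) The set $T$ has diameter at most $2w$. After reflecting axes, all coordinates of its points exceed $w$. The rows indexed by $j-(w,\dots,w)$, for $j\in T$, then exist. As in (b), they force $c_j=0$ for $j\ne\max T$. ∎

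Thus one anchor identifies every analytic embedding with such a pattern and nonzero weights at $0$, under every box density. No weight sharing is needed. The inputs may also be permuted in an unknown way, as in the rotated-image experiments of Shrestha et al. (2026). For $w\ge1$, pattern (c) violates structural sparsity at the border of the image.

Pattern (b) with the full stencil $W=\{0,\dots,w-1\}^d$ also fits Section 4, since its rows can be isolated. Suppose each output is Lipschitz and changes at rate at least $\kappa$ in each of its inputs, with either sign. Suppose each source coordinate, given the others, has an atom of mass at least $\kappa$ at zero and otherwise a density in $[\kappa,1/\kappa]$. The substitution in the proof of (b) gives (A1). Conditioning on one coordinate at a time gives (A2) and the zero-inflated case of (A3). The resulting $L$ does not depend on $D$.

### 5.2 Structural Sparsity Is Not Sufficient

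**Proposition 5.2.** There are a box density and an analytic embedding with $M=D=6$ that satisfy structural sparsity and spanning, but for which no finite set of anchors identifies the map.

*Proof.* Index the inputs by the two-element subsets of $\{1,2,3,4\}$. For $a\le4$, let row $a$ contain the subsets that include $a$. Let rows 5 and 6 be full. Rows $a,b\le4$ intersect exactly in the input $\{a,b\}$, so structural sparsity holds.

The pattern has a perfect matching, so it supports an invertible $A$. Only four rows split the set of all six inputs. Hence Theorem 3.5(c) applies.

To obtain spanning, precompose all maps with $\psi(x)_j=(x_j+x_j^2)/2$ and use the source $(\psi^{-1})_\#\mathrm{Unif}(Q)$. This preserves patterns and non-identifiability. The gradients $(A_{ij}(1+2x_j)/2)_j$ span $\mathbb R^{F_i}$. ∎

## 6. Conclusion

When the source has a corner, sparse DT is governed by the outputs that split each set of inputs. This gives an exact identifiability condition for zero-inflated sources and a single-anchor theorem for every density on a box. The same induction yields an estimator for which unpaired data attain the paired minimax rate.

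**Limitations.** Necessity in Theorem 3.4 is a worst-case statement, and a particular source or nonlinear map may be identifiable when the condition fails. For box densities, one case remains open: all $K_T(A)$ have dimension at most one, but some are not contained in an axis. Sources with no corner are not covered. The finite-sample result needs a known pattern, its constants grow quickly with $s$, and we do not claim that its exponent is optimal in the density case.

## Appendix A. Proofs of Theorems 3.4 and 3.5

We repeatedly use the fact that an analytic function on a face either vanishes identically or has a zero set that is null in that face. We also use four lemmas, proved in Section A.3.

**Lemma A.1 (Faces go to faces).** Let $g$ and $g^\star$ be embeddings. Suppose that either $g(Q)=g^\star(Q)$, or $g_\#\mu=g^\star_\#\mu$ for a zero-inflated $\mu$. Put $U=Q$ in the first case, and $U=[0,\delta']^D$ with $\delta'<\delta$ sufficiently small in the second.

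There is a unique symmetry $\pi$ of $Q$ such that
$$h=(g^\star)^{-1}\circ g\circ\pi$$
fixes $0$ and $J_h(0)$ is positive diagonal. In the second case, $\pi$ is a permutation. On $U$, the map $h$ is $C^1$ with invertible Jacobian, and it is analytic if $g$ and $g^\star$ are. Moreover, $h(Q_T\cap U)\subseteq Q_T$ for every $T$.

For a box density, distribution matching gives $g(Q)=g^\star(Q)$, so the first case applies.

**Lemma A.2 (The sparsest pattern).** In Lemma A.1, suppose Assumption 3.1 holds. Then $F(g\circ\pi)\supseteq F$. For $g^\star$ of type $A$ and either kind of source, the solutions of (2) are exactly the feasible maps with $F(g\circ\pi)=F$. The same holds for $C^1$ embeddings with objective $|F(g)|$.

**Lemma A.3 (No sliding).** Let $V$ be a box, possibly a point. Let $\nu$ be a finite measure on $V\times[0,b']$ that is positive on nonempty relatively open sets. Suppose $h(u,\tau)=(u,\varphi(u,\tau))$ is a continuous injection of $V\times[0,b]$ into $V\times[0,b']$, where $0<b\le b'$. If $\varphi(u,0)=0$ and $\nu(h(B))=\nu(B)$ for all Borel $B$, then $h$ is the identity.

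**Lemma A.4 (Twists).** Suppose $\dim K_T(A)\ge2$. Let the source coordinates be i.i.d., either uniform or with law $\frac12\delta_0+\frac12\mathrm{Unif}[0,1]$. For $g^\star(x)=Ax$ and any finite set of anchors, (2) has uncountably many solutions.

### A.1 Proof of Theorem 3.4

Statement 2 implies statement 3, since an anchor has no zero coordinate with positive probability. Statement 3 implies statement 1 by Lemma A.4. Now assume statement 1. We first describe the solutions of (2) without anchors.

**1. A solution with $\pi=\mathrm{Id}$ equals $g^\star$.** Such a solution $g$ has pattern $F$, and $h$ preserves $\mu$. We show that $g=g^\star$ on $Q_T$ by induction on $|T|$. The empty set is covered by $h(0)=0$.

Suppose the claim holds for all proper subsets of $T$. For $i\in S_T$ and $x\in Q_T$, the point $P_{F_i}x$ lies on a smaller face. Therefore
$$g_i(x)=g_i(P_{F_i}x)=g_i^\star(P_{F_i}x)=g_i^\star(x).\tag{5}$$
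By statement 1, there are $|T|-1$ rows in $S_T$ whose gradients at $0$ are independent on $\mathbb R^T$. Let $G$ collect these components of $g^\star$. By (5), $G\circ h=G$ on $Q_T\cap U$.

Choose $j\in T$ so that $\Phi=(G,x_j)$ has invertible differential at $0$ on $\mathbb R^T$. Then $\Phi$ is a coordinate chart near $0$. Pick $x^0\in Q^\circ_{T\setminus\{j\}}$ close to $0$, taking $x^0=0$ if $|T|=1$. Near $x^0$, the face $Q_T$ is the half-space $x_j\ge0$ of $\mathbb R^T$. By induction, $h$ fixes the boundary of this half-space pointwise near $x^0$.

In the chart $\Phi$, we thus have $h(u,\tau)=(u,\varphi(u,\tau))$ with $\varphi(u,0)=0$. The restriction of $\mu$ to $Q_T$ is positive on relatively open sets near $x^0$. Lemma A.3 shows that $h$ is the identity near $x^0$ in $Q_T$. So $g=g^\star$ on a relatively open subset of $Q_T$, and hence on all of $Q_T$ by analyticity. Taking $T=[D]$ proves the claim.

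**2. Each permutation gives at most one solution.** Let $g$ and $\widetilde g$ be solutions with the same $\pi$. Then $g\circ\pi$ and $\widetilde g\circ\pi$ have types $A\Lambda$ and $A\widetilde\Lambda$, for positive diagonal matrices $\Lambda$ and $\widetilde\Lambda$. They push the zero-inflated measure $(\pi^{-1})_\#\mu$ to the same target.

Scaling columns does not change $\dim K_T$. The transition between the two maps has differential $\widetilde\Lambda^{-1}\Lambda$ at $0$, so its symmetry is the identity. Step 1, with $\widetilde g\circ\pi$ as the ground truth, gives $g=\widetilde g$.

**3. Anchors.** Adding anchors only removes solutions, because $g^\star$ remains feasible and optimal. For each of the at most $D!$ solutions $g$ and each $T$, either $g=g^\star$ on $Q_T$ or the set $\{g=g^\star\}$ is $\mu_T$-null.

Almost surely, then, a solution that fits an anchor with support $T$ agrees with $g^\star$ on $Q_T$. The columns of $J_g(0)$ indexed by $T$ then equal those of $A$. If the anchor supports cover $[D]$, we get $J_g(0)=A$. Hence $\pi=\mathrm{Id}$ and $g=g^\star$.

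Finally, the columns of $F$ are distinct. Otherwise no row would split some pair $T$, and $K_T(A)$ would have dimension two. The conditions $F(g)\subseteq F$ and $F(g\circ\pi)\supseteq F$ therefore force $\pi=\mathrm{Id}$. This proves the last assertion. ∎

### A.2 Proof of Theorem 3.5

Part (c) is Lemma A.4. Assume the condition in (a), which follows from the condition in (b). Let $g(Q)=g^\star(Q)$ and $|F(g)|\le|F|$. By Lemma A.2, this covers every solution of (2), and $g^\star\circ h$ has pattern $F$.

**1. Unmixing.** Put
$$N_j=\bigcap_{i:\,j\in F_i}F_i,\qquad \bar h_j(x)=h_j(P_{N_j}x).$$
Both $h$ and $\bar h$ map each $Q_T$ into itself. We show that $h=\bar h$ on $Q_T$ by induction on $|T|$. The empty set is immediate.

For $i\in S_T$ and $x\in Q_T$,
$$g_i^\star(h(x))=g_i^\star(h(P_{F_i}x))=g_i^\star(\bar h(P_{F_i}x))=g_i^\star(\bar h(x)).\tag{6}$$
The first equality uses the pattern of $g^\star\circ h$. The second is the induction hypothesis. The third holds because $N_j\subseteq F_i$ for every $j\in F_i$.

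If $K_T(A)=0$, put $\Psi=g^\star_{S_T}$. Otherwise $K_T(A)$ is the $j$th axis for some $j\in T$, and we put $\Psi=(g^\star_{S_T},x_j)$. In that case, Assumption 3.1 shows that every row containing $j$ contains $T$. So $T\subseteq N_j$ and $h_j=\bar h_j$ on $Q_T$.

In both cases, $\Psi\circ h=\Psi\circ\bar h$ on $Q_T$, and $\Psi$ has injective differential on $\mathbb R^T$ at $0$. Thus $h=\bar h$ near $0$ in $Q_T$. For analytic maps, equality extends to all of $Q_T$. Under the $C^1$ hypothesis, $\Psi$ is locally injective at every point of $Q_T$. The set $\{h=\bar h\}$ is then nonempty, open and closed in $Q_T$, which gives the same conclusion.

We have shown that $h_j$ depends only on $x_{N_j}$.

**2. Part (b).** If $l\in N_j\setminus\{j\}$, then $K_{\{j,l\}}(A)$ contains the $j$th axis. So the condition in (b) gives $N_j=\{j\}$, and $h$ is component-wise.

Conversely, let $0\ne u\in K_T(A)$ with $|T|\ge2$. For small $\eta>0$, the map
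$$f(x)=x+\eta u\prod_{j\in T}x_j(1-x_j)$$
is a diffeomorphism of $Q$. Indeed, on each maximal segment of $Q$ parallel to $u$, it fixes the endpoints and has positive derivative. It is not a permuted component-wise map. Yet $Af$ has pattern $F$, since only rows containing $T$ are changed and $J_f(0)=I$.

**3. Distribution matching.** As in Section A.1, the columns of $F$ are distinct. If $l\in N_j\setminus\{j\}$, then column $l$ strictly contains column $j$. Number the coordinates by decreasing column size. By Step 1, $h$ is lower triangular.

The diagonal entries of $J_h$ never vanish and are positive at $0$, so they are positive on $Q$. Also, $h_j(x)=0$ exactly when $x_j=0$. Diffeomorphisms of $Q$ with these properties form a group.

Suppose two solutions have the same $\pi$, with transitions $h$ and $\widetilde h$. Then $f=\widetilde h\circ h^{-1}$ belongs to this group and preserves $\mu$. If $f_l(x)=x_l$ for all $l<j$, then $(x_{<j},x_j)\mapsto(x_{<j},f_j(x))$ is injective and preserves the law of $x_{\le j}$. Lemma A.3 gives $f_j(x)=x_j$. By induction, $f=\mathrm{Id}$.

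So each symmetry gives at most one solution, and $\pi=\mathrm{Id}$ gives $g^\star$.

**4. The anchor.** For $\pi\ne\mathrm{Id}$, a solution agrees with $g^\star$ exactly on the fixed set of $m=h\circ\pi^{-1}$. The derivative of a $C^1$ function vanishes almost everywhere on its zero set. Hence $J_m=I$ almost everywhere on this fixed set.

But $J_m=I$ would make the linear part of $\pi$ triangular with positive diagonal. The only such signed permutation matrix is $I$. The fixed set is therefore null. A random anchor almost surely avoids the finitely many such sets. ∎

### A.3 Proofs of Lemmas

*Proof of Lemma A.1.* Let $X=Q$ in the first case and $X=\operatorname{supp}\mu$ in the second. Then $m=(g^\star)^{-1}\circ g$ is a homeomorphism of $X$. In the second case, $m$ preserves $\mu$ and so fixes its only atom, $0$. We then work near $0$, where $X$ coincides with $Q$.

Near any point $x$, choose $D$ rows $R$ for which $J_{g_R^\star}(m(x))$ is invertible. Locally, $m=(g_R^\star)^{-1}\circ g_R$. So $m$ is $C^1$, or analytic when both maps are. The same holds for $m^{-1}$. Thus $J_m(x)$ is invertible and maps the tangent cone of $Q$ at $x$ onto the tangent cone at $m(x)$.

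The largest subspace in the tangent cone at $x$ has dimension $d(x)=|\{j:0<x_j<1\}|$. Hence $d(m(x))=d(x)$. In particular, $m^{-1}(0)$ is a vertex, and precomposing with reflections makes $0$ a fixed point. The differential there maps the orthant onto itself, so it permutes the extreme rays. Precomposing with a unique permutation makes it positive diagonal. This determines $\pi$.

The connected components of $\{d=|T|\}$ are the open faces of that dimension. So $h(Q_T^\circ\cap U)$ lies in one of them. For small $t>0$, the point $h(t\mathbf 1_T)$ is near $0$ and has positive coordinates in $T$. That face must therefore be $Q_T^\circ$. Taking closures finishes the proof. ∎

*Proof of Lemma A.2.* The matrix $J_{g\circ\pi}(0)=AJ_h(0)$ has support $F$. This gives the inclusion and the claim for the objective $|F(g)|$.

For a box density and analytic $g$, we have $\mathbb E\|J_g\|_0=|F(g)|$.

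For a zero-inflated source, the $|F|$ entries of $J_g$ that are nonzero at $0$ are nonzero almost everywhere on every $Q_T$. Any further entry of the pattern is nonzero $\mu_{[D]}$-almost everywhere, and $\mu_{[D]}\ne0$. So $\mathbb E\|J_g\|_0\ge|F|$, with equality exactly when there is no further entry.

In both cases, $g^\star$ attains $|F|$. ∎

*Proof of Lemma A.3.* Each $\varphi(u,\cdot)$ is continuous, injective and nonnegative, and starts at $0$. So it is increasing. Suppose $\varphi(u_0,\tau_0)\ne\tau_0$. Then $\varphi(u,\tau_0)-\tau_0$ has a fixed sign on a neighborhood $V'$ of $u_0$. The set $V'\times[0,\tau_0]$ and its image are nested, and their difference has nonempty interior. Their measures therefore differ, a contradiction. ∎

*Proof of Lemma A.4.* We use a divergence-free flow, as in the counterexamples of Buchholz et al. (2022). Choose independent $u,v\in K_T(A)$, and put
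$$H(x)=\prod_{j\in T}x_j^2(1-x_j)^2\prod_{\ell\in\mathcal E}\|x_T-x_T^{(\ell)}\|_2^2,\qquad \xi=(\partial_vH)u-(\partial_uH)v.$$
The field $\xi$ is polynomial and divergence-free. It vanishes on the boundary of $[0,1]^T$ and at the anchors. It is not identically zero on the cube. Otherwise $H$ would be constant on segments parallel to $u$, all of which reach the boundary, and so $H$ would vanish.

Its flow $\phi_t$ therefore gives uncountably many analytic diffeomorphisms of $Q$. They act only on $x_T$, preserve volume on $[0,1]^T$, and fix its boundary and the anchors. Hence they preserve both sources.

Since $\phi_t(x)-x\in K_T(A)$, the maps $A\phi_t$ and $Ax$ differ only in rows with $F_i\supseteq T$. Those rows still depend only on $x_{F_i}$. By Lemma A.2, every $A\phi_t$ solves (2). ∎

## Appendix B. Proof of Theorem 4.2

Constants, including those in $O(\cdot)$, depend only on $s$ and $L$. Put
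$$\varepsilon=\sigma+\frac{\log(nM)}n,\qquad r=1\big/\lfloor(C_0\varepsilon)^{-1/\gamma}\rfloor,$$
where $C_0\ge2$ is chosen below. If $\varepsilon$ exceeds a small constant, the estimate $\widehat g\equiv y^0$ already satisfies the bound. We may therefore assume that $r$ is small. Then $C_0\varepsilon\le r^\gamma\le2^\gamma C_0\varepsilon$ and $\sigma\le r$, and each $Q_T$ has at most $n$ cells.

**1. Selection.** Select a target sample for $T$ if $|\widetilde y_i-y_i^0|\le\eta$ for all $i\in\Gamma_T$. We compare this rule with an ideal event $E_T$:

- In the zero-inflated case, $\eta=2\sigma$ and $E_T=\{x_{Z_T}=0\}$.
- In the density case, $\eta=r$ and $E_T=\{|g_i^\star(x)-g_i^\star(0)|\le r\text{ for all }i\in\Gamma_T\}$.

In both cases, $E_T$ depends only on $x_{Z_T}$ and implies $\|x_{Z_T}\|\le Lr$. In the density case, it contains $\{\|x_{Z_T}\|\le r/L\}$. So (A3) gives
$$\Pr(E_T,\ x_T\in B)\ge c\,r^{\gamma-s}\,\mathrm{vol}(B).\tag{7}$$

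Call a sample *bad* if its selection disagrees with $E_T$, or if $|e_i|>\sigma$ for some $i\in O_T\cup\Gamma_T$. Call it *good* if it is selected and not bad. A good sample satisfies
$$|\widetilde y_i-g_i^\star(P_Tx)|\le\sigma+L^2r\le2L^2r\qquad(i\in O_T).\tag{8}$$

Suppose the errors on the guards are at most $\sigma$ but selection disagrees with $E_T$. In the zero-inflated case, some guard has $x_{F_i}\ne0$ and $|g_i^\star(x)-g_i^\star(0)|\le4\sigma$. In the density case, some guard has $|g_i^\star(x)-g_i^\star(0)|$ within $2\sigma$ of $r$. By (A2) and (4), a sample is bad with probability $O(\sigma)$.

Apply Chernoff bounds and a union bound over at most $2^sM$ faces and their cells. For large $C_0$, with probability at least $1-1/(2n)$, each $T$ has at most $C_1n\varepsilon$ bad samples, and each cell contains $P_Tx$ for at least $cnr^\gamma/2$ samples in $E_T$. Here $c$ and $C_1$ do not depend on $C_0$. Taking $C_0>4C_1/c$ gives
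$$\text{each cell of }Q_T\text{ has more good samples than }T\text{ has bad samples.}\tag{9}$$

**2. The reading row on an edge.** Let $T=\{j\}$ and $R_T=\{i\}$. Let $\psi(t)$ be the value of $g_i^\star$ at the point of $Q_T$ with $x_j=t$. By (A1), $\psi$ is monotone and $|\psi(1)-\psi(0)|\ge1/L$.

Let $H$ be the distribution function of $x_j$ given $x_{Z_T}=0$. In the density case, define it through the Lipschitz density. By (A3), $H(t')-H(t)\ge c(t'-t)$ for $0\le t\le t'\le1$. So its quantile function, extended by the constants $0$ and $1$, is Lipschitz and satisfies $H^{-1}(H(t))=t$.

Let $\widehat H$ be the empirical distribution function of $x_j$ over the source samples with $x_{Z_T}=0$. In the density case, use those with $\|x_{Z_T}\|\le r$ instead. Let $\widetilde H$ be the empirical distribution function of the hidden $x_j$ over the good target samples. We claim that, outside a further event of probability $1/(2n)$, every edge satisfies
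$$\sup|\widehat H-H|+\sup|\widetilde H-H|=O(r).\tag{10}$$

Conditionally on either the source selection event or $E_T$, the distribution function of $x_j$ is within $O(r)$ of $H$. This is exact in the zero-inflated case, and follows from the Lipschitz bound and the lower bound on the density in the other case. Both events have probability at least $cr^{\gamma-s}$. By a Chernoff bound, each contains at least
$$cnr^{\gamma-s}/2\ge cr^{-2}\log(nM)$$
samples, where we used $s\ge2$.

The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform deviation larger than $t$, from $k$ samples, by $2e^{-2kt^2}$ (Massart, 1990). Apply it conditionally on the selections, with $t$ a large multiple of $r$, and take a union bound. Finally, an edge has $1/r$ cells, so by (9) its bad samples number at most $r$ times its good samples. Removing them changes an empirical distribution function by at most $r$. This proves (10).

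Let $q$ be the empirical quantile function of the selected values $\widetilde y_i$. For $u\in[2r,1-2r]$, the value $q(u)$ lies between the quantiles of the good values at levels $u-r$ and $u+r$.

By (8), (10) and the growth of $H$, the values $q(2r)$ and $q(1-2r)$ are within $O(r)$ of $\min\psi$ and $\max\psi$. For small $r$, the one closer to $y_i^0$ tells us whether $\psi$ increases or decreases. If $\psi$ increases, set
$$\widehat\psi(t)=q\big(\widehat H(t)\text{ clipped to }[2r,1-2r]\big).$$
By (8) and (10),
$$\widehat\psi(t)=\psi\big(H^{-1}(H(t)+O(r))\big)+O(r)=\psi(t)+O(r)$$
uniformly in $t$. If $\psi$ decreases, apply the same rule to $-\widetilde y_i$ and change the sign of the result.

**3. Pairing.** Let $|T|=t$. Suppose we have an estimate $\widehat G_T$ of $g^\star_{R_T}$ on $Q_T$, with uniform error at most $a_tr$. Step 2 supplies it for $t=1$.

Assign to each selected sample a cell center $\widehat x$ that minimizes $\|\widehat G_T(\widehat x)-\widetilde y_{R_T}\|$. For a good sample, the center of its true cell gives a value at most $(a_t+L+2L^2)r$. By (8) and (A1),
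$$\|\widehat x-P_Tx\|\le b_tr,\qquad b_t=L(2a_t+L+4L^2).$$

**4. Regression.** For each cell center $z$ and each row with $F_i\supseteq T$, let $\widehat g_{i,T}(z)$ be the median of $\widetilde y_i$ over the selected samples with $\|\widehat x-z\|\le(b_t+1)r$.

This collection includes every good sample from the cell of $z$. By (9), good samples form a strict majority. Each of them has $\|P_Tx-z\|\le(2b_t+1)r$. Extend $\widehat g_{i,T}$ as a constant on each cell. By (8), its uniform error on $Q_T$ is at most $a_{t+1}r$, where
$$a_{t+1}=L(2b_t+2)+2L^2\ge a_t.$$

For $|T|\ge2$ and $i\in R_T$, the set $T\cap F_i$ is a smaller member of $\mathcal T$. By (1), the functions $\widehat g_{i,T\cap F_i}(P_{F_i}x)$ supply the estimate $\widehat G_T$ required in Step 3. This closes the induction, which has at most $s$ levels.

Output $\widehat g_i(x)=\widehat g_{i,F_i}(P_{F_i}x)$, clipped to the interval $y_i^0\pm(L+1)$. If the procedure meets an empty collection of samples, output $y^0$. The error is $O(r)$ with probability at least $1-1/n$, and is always at most $2L+2$. Its expectation is therefore $O(\varepsilon^{1/\gamma})$.

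Each face has at most $n$ cells and $n$ samples, and so costs $O(n^2)$ operations. There are at most $2^sM$ faces. ∎

## Appendix C. Proof of Theorem 4.3

Start from
$$g_i^0(x)=2s\,x_i+\sum_{j\in F_i\setminus\{i\}}x_j.$$
For an open cube $B\subseteq(0,1)^{F_i}$ of side $r$, define the bump $\beta_B(x)=\frac12\operatorname{dist}(x_{F_i},B^c)$. It is $\frac12$-Lipschitz and has height $r/4$.

Add to each $g_i^0$ any signed sum of bumps on disjoint cubes. The resulting map is injective by diagonal dominance, and each output increases at rate at least $\frac12$ in each of its inputs. By Section 5.1, it satisfies Assumption 4.1 with $L$ depending only on $s$. All these maps vanish at $0$, so we take $y^0=0$.

**Sampling error.** Take $e=0$ and $r=1/\lceil(n/\log(nD))^{1/s}\rceil$. Choose $\lfloor D/s\rfloor$ rows with disjoint supports, and divide the input cube of each into $r^{-s}$ cells. Put a bump with an independent random sign on every cell.

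A sample falls in a given open cell with probability $\theta=(r/2)^s$. Since $s\ge2$, we have $2n\theta\le\frac12\log(nD)$. Let $N_0$ be the number of cells that contain no sample. Then
$$\lambda:=\mathbb EN_0\ge\lfloor D/s\rfloor\,r^{-s}e^{-2n\theta}\ge\frac{\sqrt{nD}}{2s\log(nD)}\ge\frac1{2s}.$$
Emptiness events in different rows are independent. In the same row they are non-positively correlated, because $(1-2\theta)^n\le(1-\theta)^{2n}$. So $\mathbb EN_0^2\le\lambda+\lambda^2$, and
$$\Pr(N_0\ge1)\ge\frac{\lambda}{1+\lambda}\ge\frac1{2s+1}.$$

Given the data, the sign on an empty cell is still uniform. Any estimator therefore has conditional expected error at least $r/4$ at its center. Some choice of signs thus gives risk at least $r/(8s+4)$, and $r\ge\frac12\min\{1,(\log(nD)/n)^{1/s}\}$.

**Noise.** For $\sigma>0$, let $g^1$ be $g^0$ plus one bump of side $\sigma^{1/s}$. The error $e=g^0(x)-g^1(x)$ is nonzero with probability at most $\sigma$, so it satisfies (4). Paired data from $g^1$ with this error have the same law as noiseless paired data from $g^0$. One of the two risks is therefore at least $\sigma^{1/s}/8$.

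The larger of the two lower bounds gives the theorem. ∎
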